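# Which Objectives Preserve the Uniqueness Condition of the MIMO Waterfilling Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multiple-Input Multiple-Output (MIMO) interference network with square nonsingular direct channels, rate-maximizing users have a unique Nash equilibrium whenever the interference matrix $\mathbf S$ satisfies $\rho(\mathbf S)<1$. For energy-efficient users, existing conditions add further requirements, such as a smooth power mapping. This paper asks for which objectives nothing needs to be added. We consider smooth quasi-concave objectives of rate and power, increasing in the rate, and two or more users with at least three antennas each. We prove that $\rho(\mathbf S)<1$ guarantees uniqueness on all channels if and only if every user responds as if it maximized its rate minus a convex power cost. This characterization fails for OFDM networks. For general objectives, we weight each user by the Frobenius Lipschitz constant of its best response above a noise floor. The resulting contraction condition is shown to be tight, up to the equality case, once links may be replaced by chains of rate maximizers with arbitrarily many antennas and no larger total gain. The constant is obtained in closed form for energy efficiency.

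## I. Introduction

A selfish MIMO transmitter takes two decisions: how much power to radiate, and how to spread it in space. If its objective depends only on its rate and power, the second decision is always waterfilling. The objective thus enters the game only through the *power mapping*, which gives the total power as a function of the interference.

Thiran, Stupia and Vandendorpe [1] use this separation to study users maximizing their Energy Efficiency (EE). Their contraction condition for a unique Nash Equilibrium (NE) has two parts: the inequality $\rho(\mathbf S)<1$ of the rate game, and a bound on the variation of the power mapping. Since the separation holds for any objective, one may turn the problem around. *For which objectives is the second part superfluous?*

### A. Related Works

The Iterative WaterFilling Algorithm (IWFA) originates in [2]. For MIMO rate games, Scutari, Palomar and Barbarossa [3] write the Best Response (BR) as a projection. They deduce uniqueness and asynchronous convergence under $\rho(\mathbf S)<1$ when the direct channels have full row rank. Rates penalized by linear prices appear in [4].

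Sufficient conditions for EE games are given in [5]–[7] for parallel channels and in [1], [8] for MIMO channels. The closest works are [1] and [7], which both isolate a condition on the power mapping. In [1], the contraction framework is moreover found to give better conditions than the Quasi-Variational Inequality (QVI) framework.

All these works fix the objective first. We are not aware of a characterization of the objectives for which the condition of the rate game remains valid. A question of the same kind has been answered for the cost functions of atomic splittable congestion games [9].

### B. Contributions

The results hold for square nonsingular direct channels and the objectives of Section II.

- For users with at least three antennas, $\rho(\mathbf S)<1$ guarantees uniqueness on all channels exactly when each BR is that of a rate minus a convex power cost (Proposition 3). One user of any other kind, with one arbitrary partner, yields a counterexample.
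- Another objective preserves the condition on all OFDM networks (Proposition 4). The characterization is therefore due to the spatial dimension.
- The contraction condition weighted by the users' Lipschitz constants is tight, up to equality, when links may be subdivided by rate maximizers (Proposition 5). For EE users with a noise floor, these constants are explicit (Corollary 1).

The negative results are worst-case statements over the channels.

### C. Organization

Section II presents the model and Section III analyzes the BR. Section IV contains the results on the NE. Technical proofs are gathered in the appendices.

### D. Notations

The spectral norm, Frobenius norm, spectral radius and smallest singular value are $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ and $\sigma_{\min}(\cdot)$. For Hermitian matrices, $\langle\mathbf A,\mathbf C\rangle=\operatorname{Tr}(\mathbf{AC})$, and $\mathbf A^+$ is obtained by setting the negative eigenvalues to zero. The entrywise product is $\circ$. We write $\mathbf Y\lhd\mathbf Z$ if $\mathbf Y=\mathbf{KZK}^H$ for some, possibly rectangular, $\mathbf K$ with $\|\mathbf K\|<1$. Subscripts $R$ and $P$ denote partial derivatives.

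## II. System Model

There are $Q\ge2$ users, and user $q$ has $n_q$ antennas at each end. The channel from transmitter $r$ to receiver $q$ is $\mathbf H_{qr}$, with $\mathbf H_{qq}$ nonsingular, and the noise covariance is $\mathbf R_q\succ\mathbf 0$. Let $\mathbf G_{qr}=\mathbf H_{qq}^{-1}\mathbf H_{qr}$ and $\mathbf N_q=\mathbf H_{qq}^{-1}\mathbf R_q\mathbf H_{qq}^{-H}$. With transmit covariances $\mathbf Q_r\succeq\mathbf 0$, the rate of user $q$ is

$$R_q=\ln\det(\mathbf I+\mathbf X_q^{-1}\mathbf Q_q),\qquad \mathbf X_q=\mathbf N_q+\sum_{r\ne q}\mathbf G_{qr}\mathbf Q_r\mathbf G_{qr}^H. \tag{1}$$

Every choice of $\mathbf N_q\succ\mathbf 0$ and $\mathbf G_{qr}$ can occur, even with white noise, by taking $\mathbf H_{qq}=\mathbf N_q^{-1/2}$. As in [1], [3], the interference matrix has entries $S_{qr}=\|\mathbf G_{qr}\|^2$ for $r\neq q$, and $S_{qq}=0$.

User $q$ maximizes $U_q(R_q,\operatorname{Tr}\mathbf Q_q)$ subject to $\operatorname{Tr}\mathbf Q_q\le\bar P_q$, where $\bar P_q>0$. The triple $(U_q,\bar P_q,n_q)$ is its *type*.

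Dropping the index, we assume that $U$ is $C^2$ on a neighbourhood of $[0,\infty)\times[0,\bar P]$. On this set, we require $U_R>0$ and

$$\alpha\triangleq\lambda_P+\lambda\lambda_R\ge0,\qquad\text{where }\lambda\triangleq-U_P/U_R. \tag{2}$$

The function $\lambda$ is the price of power in units of rate. Along a level curve of $U$, one has $dR/dP=\lambda$ and $d^2R/dP^2=\alpha$, so (2) holds whenever $U$ is quasi-concave. The rate has $\lambda=0$. The EE objective $R/(\Psi+P)$, with circuit power $\Psi>0$, has $\lambda=R/(\Psi+P)$ and $\alpha=0$.

## III. Best Response Analysis

We fix a type and denote by $\mathbf B(\mathbf X)$ its BR to $\mathbf X\succ\mathbf 0$. The two lemmas below are proven in Appendix A.

### A. Optimality Conditions

**Lemma 1.** *The BR is unique, is locally Lipschitz, and commutes with unitary changes of basis. It is zero iff $1/\sigma_{\min}(\mathbf X)\le\lambda(0,0)$. A nonzero matrix is the BR iff it equals $(\mu\mathbf I-\mathbf X)^+$ and its rate $R$ and power $P$ satisfy*

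$$P<\bar P,\ \ 1/\mu=\lambda(R,P),\qquad\text{or}\qquad P=\bar P,\ \ 1/\mu\ge\lambda(R,P). \tag{3}$$

The BR is *slack* if $0<P<\bar P$. An eigenmode of $\mathbf X$ with eigenvalue $x_i$ is *active* if $x_i<\mu$, and there is a *tie* if some $x_i=\mu$. We will repeatedly use the following observation.

**(O)** If $\mathbf B(\mathbf X)\neq\mathbf 0$, moving an inactive eigenvalue within $[\mu,\infty)$ leaves the BR unchanged. Moving it below $\mu$ makes the mode active.

The first claim follows from (3). If the second failed, moving the eigenvalue back would preserve a water level smaller than $\mu$, contradicting the uniqueness of the BR.

### B. Differential of the Best Response

Let $\mathbf X$ be diagonal, with a nonzero BR and no tie. Let $k$ be the number of active modes, $\boldsymbol\Pi$ the projector onto them, and $s_i=\mu/x_i-1$ their signal-to-interference-plus-noise ratios. Define the symmetric matrix $\boldsymbol\Theta$ by $\Theta_{ij}=1$ if both modes are active, $\Theta_{ij}=0$ if neither is, and $\Theta_{ij}=(\mu-x_i)/(x_j-x_i)\in(0,1)$ if only $i$ is.

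**Lemma 2.** *If the BR is slack, then $\mathbf B$ is differentiable at $\mathbf X$, with differential*

$$\mathcal J(\mathbf Y)=\Big(\sum_{i\text{ active}}w_iY_{ii}\Big)\boldsymbol\Pi-\boldsymbol\Theta\circ\mathbf Y, \tag{4}$$

$$w_i=\frac{\alpha+\lambda\lambda_Rs_i}{\lambda^2+k\alpha}. \tag{5}$$

*If $P=\bar P$ and $\mathbf B$ is differentiable at $\mathbf X$, then (4) holds with $w_i=1/k$. At almost every positive definite matrix, the differential is zero or takes one of these two forms in an eigenbasis. The same holds for the restriction of $\mathbf B$ to diagonal matrices.*

Hence $\mathcal J$ acts on the active diagonal entries as $\mathbf 1\mathbf w^T-\mathbf I$, and multiplies every other entry by a number in $[-1,0]$. Recall that on a convex open set, the Lipschitz constant of a locally Lipschitz map is the essential supremum of the norm of its differential.

### C. Cost-Based Users

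A type is *cost-based* if there is a convex function $c$ on $[0,\bar P]$ such that $\mathbf B(\mathbf X)$ maximizes $R-c(P)$ for every $\mathbf X\succ\mathbf 0$. Rate maximizers correspond to $c=0$.

**Proposition 1 (Cost-based types).** *For $n\ge2$, the following are equivalent:*

1. *the type is cost-based;*
2. *$\mathbf B$ is nonexpansive in the Frobenius norm;*
3. *$\lambda_R(R,P)=0$ at every slack BR.*

*Proof.* Let $C(P)$ be the waterfilling rate at power $P$. It is strictly concave with $C'(P)=1/\mu$, where we set $\mu=\sigma_{\min}(\mathbf X)$ at $P=0$. A power $P$ thus maximizes $C-c$ iff $1/\mu$ is a subgradient of $c$ at $P$, relative to $[0,\bar P]$.

*1 ⇒ 2.* This is the usual argument for proximal maps, and it also holds for $n=1$. Take two BRs $\mathbf Q,\mathbf Q'$. Monotonicity of subgradients gives $(P-P')(\mu-\mu')\le0$. As $(\cdot)^+$ is a projection onto a convex set,

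$$\|\mathbf Q-\mathbf Q'\|_F^2\le\big\langle\mathbf Q-\mathbf Q',(\mu-\mu')\mathbf I-(\mathbf X-\mathbf X')\big\rangle\le\|\mathbf Q-\mathbf Q'\|_F\|\mathbf X-\mathbf X'\|_F.$$

*2 ⇒ 3.* Suppose that $\lambda_R\neq0$ at a slack BR. If only one mode is active, move a second eigenvalue slightly below $\mu$. By (O) and continuity, we obtain a slack BR with $\lambda_R\ne0$ and at least two active modes. These properties are open, so we may also assume distinct eigenvalues and no tie. By (5), two active modes then satisfy

$$w_1\neq w_2. \tag{6}$$

For $\mathbf Y=\operatorname{diag}(1,-1,0,\dots,0)$, we get $\|\mathcal J(\mathbf Y)\|_F^2=2+k(w_1-w_2)^2>\|\mathbf Y\|_F^2$. So statement 2 fails.

*3 ⇒ 1.* The weights in Lemma 2 now share a common value in $[0,1/k]$. Almost everywhere, $\mathcal J$ is therefore self-adjoint with spectrum in $[-1,0]$. It follows that $\mathbf B$ is nonexpansive and $-\mathbf B$ is monotone.

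Write $\mathbf B(x\mathbf I)=b(x)\mathbf I$. Then $b$ is nonincreasing and $x+b(x)$ is nondecreasing. Both coordinates of the curve

$$\Gamma=\Big\{\Big(nb(x),\frac1{x+b(x)}\Big):x>0\Big\}$$

are thus nonincreasing in $x$. The curve is bounded, since $b(x)>0$ for small $x$. Define

$$g(P)=\sup\big(\{0\}\cup\{y:(P',y)\in\Gamma,\ P'\le P\}\big),\qquad c(P)=\int_0^Pg.$$

Then $c$ is convex, and $y$ is a subgradient of $c$ at $P$ for every $(P,y)\in\Gamma$. It remains to show that $(P,1/\mu)\in\Gamma$ for every BR.

If $\mathbf B(\mathbf X)=\mathbf 0$, this follows from $b(\sigma_{\min}(\mathbf X))=0$. Otherwise, let $\mathbf Q=\mathbf B(\mathbf X)$. By (O), $\mathbf Q$ is also the BR to $\tilde{\mathbf X}=\mu\mathbf I-\mathbf Q$. With $x=\mu-P/n>0$,

$$\|\mathbf B(\tilde{\mathbf X})-\mathbf B(x\mathbf I)\|_F^2=\|\tilde{\mathbf X}-x\mathbf I\|_F^2+n\big(P/n-b(x)\big)^2.$$

Nonexpansiveness forces $b(x)=P/n$, that is, $(P,1/\mu)\in\Gamma$. ∎

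## IV. Nash Equilibrium Problem

### A. Contraction Condition

Fix noise floors $\nu_q\ge0$. Let $L_q$ be the smallest Frobenius Lipschitz constant of $\mathbf B_q$ on $\{\mathbf X\succ\nu_q\mathbf I\}$, and let $\mathbf L=\operatorname{diag}(L_q)$. Cost-based users have $L_q\le1$.

For any type, $L_q$ is finite when $\nu_q>0$. Indeed, the $s_i$ and $R$ are then bounded, and (5) gives $|w_i|\le1+|\lambda_R|\bar P(1+s_i)$.

**Proposition 2 (Sufficient condition).** *Suppose that $\mathbf N_q\succ\nu_q\mathbf I$ and $L_q<\infty$ for all $q$, and that $\rho(\mathbf{LS})<1$. Then the NE exists and is unique, and the totally asynchronous IWFA converges to it.*

*Proof.* We follow [3]. By (1), the BRs of user $q$ to two profiles differ by at most $L_q\sum_rS_{qr}\|\mathbf Q_r-\mathbf Q_r'\|_F$. Choose $\mathbf v>\mathbf 0$ with $\mathbf{LSv}<\mathbf v$. The joint BR is a contraction in the norm $\max_q\|\mathbf Q_q\|_F/v_q$. Such a map has a unique fixed point. Its asynchronous iterations converge to that point, provided every user updates infinitely often and old information is eventually discarded [10, Ch. 6]. ∎

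### B. Objectives Preserving the Condition of the Rate Game

An expansive BR defeats the above proof under $\rho(\mathbf S)<1$, but another norm or framework might still give uniqueness. To exclude this, we must exhibit two equilibria. The next lemma, proven in Appendix B, reduces the task to linear algebra.

**Lemma 3.** *For each user, take a point $\mathbf X_q$ where $\mathbf B_q$ has a differential $\mathcal J_q$, a Hermitian $\mathbf Y_q$, and a matrix $\mathbf V_q$ with orthonormal columns. Let $\mathbf Z_q=\mathbf V_q^H\mathcal J_q(\mathbf Y_q)\mathbf V_q$. Suppose that some $\mathbf Y_q$ is nonzero and that, for numbers $t_{qr}\ge0$ and all $q$,*

$$\mathbf Y_q=\sum_{r\ne q}\mathbf Y_{qr}\quad\text{with}\quad\mathbf Y_{qr}\lhd t_{qr}\mathbf Z_r, \tag{7}$$

$$\sum_{r\ne q}t_{qr}\|\mathbf V_r^H\mathbf B_r(\mathbf X_r)\mathbf V_r\|<\sigma_{\min}(\mathbf X_q)-\nu_q. \tag{8}$$

*Then some network with $S_{qr}\le t_{qr}$ and $\mathbf N_q\succ\nu_q\mathbf I$ has at least two NE.*

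We can now state the main result.

**Proposition 3 (Characterization of the objectives).** *Fix $Q\ge2$ types with $n_q\ge3$. The game has a unique NE for all channels satisfying $\rho(\mathbf S)<1$ if and only if all the types are cost-based.*

*More precisely, let user 1 have $n_1\ge2$ and not be cost-based, and let user 2 have any type with $n_2\ge3$. Then some two-user network with $\rho(\mathbf S)<1$ has at least two NE.*

*Proof.* Sufficiency follows from Propositions 1 and 2 with $\nu_q=0$. Necessity follows from the two-user statement by isolating the remaining users. We prove that statement in four steps.

*Step 1: user 1.* The proof of Proposition 1 provides a diagonal $\mathbf X_1$ satisfying (6). Restricted and compressed to its active modes 1 and 2, the differential is

$$\mathcal F_1(\mathbf Y)=(w_1Y_{11}+w_2Y_{22})\mathbf I-\mathbf Y.$$

*Step 2: user 2.* We place one mode just below the water level and another just above it.

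Start from $\operatorname{diag}(x,M,\dots,M)$, with $1/x>\lambda(0,0)$ and $M>x+\bar P_2$. Only mode 1 is active, at some level $\mu_0$. Lower the second entry to $\mu_0-\epsilon$. By (O), mode 2 receives a power $p>0$. As $\epsilon\to0$, we have $p\to0$ and the new level $\mu$ tends to $\mu_0$. Next set the third entry to $\mu+p^2$. This leaves the BR unchanged and gives $\Theta_{23}=1/(1+p)$.

By Rademacher's theorem and unitary invariance, these matrices can be perturbed arbitrarily slightly into diagonal points of differentiability. We obtain a sequence of such points $\mathbf X_2^{(j)}$, with a positive definite limit, exactly two active modes and no tie. Along it, $p\to0$ and $\Theta_{23}\to1$.

The weight of mode 2 is either $1/2$, or is given by (5) with $k=2$, $s_2\to0$ and $\lambda\to1/\mu_0$. Along a subsequence, it thus tends to a limit $1-\chi\in[0,1/2]$. Restricted and compressed to modes 2 and 3, the differentials converge to

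$$\mathcal F_2(\mathbf Y)=-\begin{bmatrix}\chi Y_{11}&Y_{12}\\Y_{21}&0\end{bmatrix},\qquad \chi\ge\tfrac12.$$

*Step 3: an amplifying loop.* For $\tau>0$, set

$$\beta=\sqrt{1+\frac{\chi^2\tau^2}4}>1,\qquad u=-\frac{\chi\tau}{2\beta},\qquad z=\frac{\tau-(w_1+w_2-1)u}{w_1-w_2}.$$

Fix $\tau$ small enough that $|z|\le1$, and define

$$\mathbf A_1=\begin{bmatrix}u+z&\sqrt{1-z^2}\\\sqrt{1-z^2}&u-z\end{bmatrix},\qquad\mathbf A_2=\begin{bmatrix}\tau&1\\1&\tau\end{bmatrix}.$$

Their eigenvalues are $u\pm1$ and $\tau\pm1$. Those of $\mathcal F_1(\mathbf A_1)$ are

$$(w_1+w_2-1)u+(w_1-w_2)z\pm1=\tau\pm1,$$

and those of $\mathcal F_2(\mathbf A_2)$ are $-\chi\tau/2\pm\beta=\beta(u\pm1)$. Hence $\mathcal F_1(\mathbf A_1)$ is unitarily similar to $\mathbf A_2$, and $\mathcal F_2(\mathbf A_2)$ is unitarily similar to $\beta\mathbf A_1$.

*Step 4: the network.* Choose $1<\theta<\sqrt\beta$, and set $t_{21}=\theta\eta$ and $t_{12}=\theta/(\beta\eta)$. Here $\eta>0$ is small enough that $t_{21}\bar P_1<\inf_j\sigma_{\min}(\mathbf X_2^{(j)})$. By Step 3,

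$$\eta\mathbf A_2\lhd t_{21}\mathcal F_1(\mathbf A_1),\qquad\mathbf A_1\lhd t_{12}\mathcal F_2(\eta\mathbf A_2).$$

The relation $\lhd$ is open in its right-hand side (Appendix B). For large $j$, the second relation therefore holds with the actual differential at $\mathbf X_2^{(j)}$. For large $j$, we also have $t_{12}p<\sigma_{\min}(\mathbf X_1)$.

Lemma 3 now applies with $\nu_q=0$, with $\mathbf V_1,\mathbf V_2$ selecting the two chosen modes of each user, and with $\mathbf Y_1=\mathbf V_1\mathbf A_1\mathbf V_1^H$ and $\mathbf Y_2=\eta\mathbf V_2\mathbf A_2\mathbf V_2^H$. The resulting network has two NE, and $\rho(\mathbf S)\le\sqrt{t_{12}t_{21}}=\theta/\sqrt\beta<1$. ∎

The two users play complementary roles:

- User 1 preserves the gap between the two eigenvalues of a perturbation. Because $w_1\ne w_2$, it can also shift their mean.
- User 2, which is about to open a new stream, converts a nonzero mean into a larger gap.

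The second operation is available under every objective. The first becomes available as soon as the price of power depends on the rate. For instance, even $\ln(1+R)-P$ does not preserve the condition $\rho(\mathbf S)<1$.

### C. Comparison with OFDM Networks

The loop above uses off-diagonal perturbations. The following result shows that they cannot be dispensed with. Its proof relies on a non-Euclidean norm, a device with a long history for parallel channels [2], [11].

**Proposition 4 (An objective specific to OFDM).** *Let every user have $n\ge2$ dimensions and the objective $U=\ln(2e^R-1)-P$. These users are not cost-based. Yet, if all $\mathbf N_q$, $\mathbf G_{qr}$ and strategies are diagonal, then $\rho(\mathbf S)<1$ implies a unique NE.*

*Proof.* Here $\lambda=1-e^{-R}/2$, so $\lambda_R>0$ and $\alpha=\lambda\lambda_R>0$. The BR to $x\mathbf I$ is slack for $x$ slightly below 2. By Proposition 1, the type is not cost-based.

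Formula (5) becomes $w_i=(1+s_i)/(k+2e^R-1)$. Since $\sum_is_i\le\prod_i(1+s_i)-1=e^R-1$, the weights are nonnegative and sum to at most one. This is also true at full power.

Consider the norm $\|\mathbf y\|_o=\max_iy_i^++\max_i(-y_i)^+$. It is the length of the smallest interval containing $0$ and all the $y_i$. This interval contains $\delta=\sum_iw_iy_i$. The entries of $\mathcal J(\mathbf y)$ are $\delta-y_i$ or $0=\delta-\delta$, so $\|\mathcal J(\mathbf y)\|_o\le\|\mathbf y\|_o$. Each BR is thus nonexpansive in this norm.

A cross channel multiplies the entries by numbers in $[0,S_{qr}]$, and hence the norm by at most $S_{qr}$. The proof of Proposition 2 then applies with $\|\cdot\|_o$. ∎

### D. Tightness of the Contraction Framework

For OFDM, a change of norm can thus improve on Proposition 2. We now identify a class of MIMO networks on which no improvement is possible.

Fix $Q$ types, noise floors $\nu_q>0$, and a nonnegative matrix $\mathbf T=(t_{qr})$ with zero diagonal. A *subdivision* of $\mathbf T$ is a network built as follows.

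- It contains the $Q$ given users, with $\mathbf N_q\succ\nu_q\mathbf I$.
- For each $r\ne q$, interference travels from $r$ to $q$ along one directed path through finitely many (possibly zero) additional users. The product of the entries of the interference matrix along this path is at most $t_{qr}$.
- The additional users maximize their rate, with arbitrary antenna numbers, budgets and noise. Each lies on a single path, and there is no other interference.

**Proposition 5 (Tightness under subdivision).** *If $\rho(\mathbf{LT})<1$, every subdivision of $\mathbf T$ has a unique NE. If $\rho(\mathbf{LT})>1$, some subdivision has at least two.*

The reason is that a chain of rate maximizers can reshape a perturbation at will, at an arbitrarily small cost in Frobenius norm. For a unit vector $\mathbf u$, let

$$\mathcal D_{\mathbf u}(\mathbf A)=(\mathbf u^H\mathbf{Au})\,\mathbf{uu}^H-\mathbf A.$$

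The following lemma is proven in Appendix C.

**Lemma 4.** *Let $\mathbf Y,\mathbf Z$ be Hermitian, of any sizes, with $\|\mathbf Y\|_F<\|\mathbf Z\|_F$. There are $m\ge1$, Hermitian matrices $\mathbf A_j$ and unit vectors $\mathbf u_j$ such that*

$$\mathbf A_1\lhd\mathbf Z,\qquad\mathbf A_{j+1}\lhd\mathcal D_{\mathbf u_j}(\mathbf A_j)\ \ (1\le j<m),\qquad\mathbf Y\lhd\mathcal D_{\mathbf u_m}(\mathbf A_m). \tag{9}$$

*Proof of Proposition 5.* Let $\tilde{\mathbf S}$ be the interference matrix of a subdivision, and let $\tilde{\mathbf L}$ extend $\mathbf L$ by ones. If $\rho(\tilde{\mathbf L}\tilde{\mathbf S})\ge1$, some nonzero $\tilde{\mathbf v}\ge\mathbf 0$ satisfies $\tilde{\mathbf v}\le\tilde{\mathbf L}\tilde{\mathbf S}\tilde{\mathbf v}$. Substituting along the paths gives a nonzero $\mathbf v\ge\mathbf 0$ with $\mathbf v\le\mathbf{LTv}$, so $\rho(\mathbf{LT})\ge1$. The first claim thus follows from Proposition 2.

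Suppose now that $\rho(\mathbf{LT})>1$. Choose points of differentiability $\mathbf X_q\succ\nu_q\mathbf I$ and Hermitian $\mathbf E_q$ of unit Frobenius norm, with $\ell_q=\|\mathcal J_q(\mathbf E_q)\|_F$ so close to $L_q$ that $\beta=\rho(\mathbf T\operatorname{diag}(\ell_q))>1$. Let $\mathbf v\ge\mathbf 0$ be a corresponding Perron vector, and set

$$\mathbf Y_q=v_q\mathbf E_q,\qquad\mathbf Z_q=\mathcal J_q(\mathbf Y_q),\qquad\mathbf Y_{qr}=\beta^{-1}t_{qr}\ell_rv_r\mathbf E_q.$$

Then $\mathbf Y_q=\sum_r\mathbf Y_{qr}$. Pairs with $\mathbf Y_{qr}=\mathbf 0$ are given a zero channel. For the others, $\|\mathbf Y_{qr}\|_F<\|t_{qr}\mathbf Z_r\|_F$, and Lemma 4 provides a chain (9) from $t_{qr}\mathbf Z_r$ to $\mathbf Y_{qr}$.

Each step $\mathcal D_{\mathbf u}(\mathbf A)$, with $\mathbf A$ of size $d$, is implemented by one rate maximizer. Embed $\mathbb C^d$ in $\mathbb C^{k+1}$. Give the user the budget $k\epsilon$ and the operating point

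$$\mathbf X=M\mathbf I-\epsilon(\mathbf I-\mathbf{uu}^H)+\frac\epsilon k\,\mathbf{uu}^H.$$

Its water level is $M$, there is no tie, and its BR $\epsilon(\mathbf I-\mathbf{uu}^H)$ is differentiable there. In (4), the weights are $1/k$, and the entries of $\boldsymbol\Theta$ joining $\mathbf u$ to the active modes are $k/(k+1)$. The differential, applied to $\mathbf A$ padded with zeros and compressed to $\mathbb C^d$, therefore tends to $\mathcal D_{\mathbf u}(\mathbf A)$ as $k\to\infty$. It does not depend on $M$ or $\epsilon$.

For large $k$, the relations (9) hold with these differentials, by openness of $\lhd$. This is condition (7) for the whole network, with gain bound $t_{qr}$ on the first link of each path and 1 on the others. Condition (8) holds at the original users for small $\epsilon$, and at the additional users (with zero floor) for large $M$. Lemma 3 concludes the proof. ∎

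Consequently, a criterion that uses only the types, the noise floors and the total gains of the paths cannot improve on $\rho(\mathbf{LT})<1$, except possibly at equality. This holds whether it comes from a QVI, another norm or any other framework. Criteria using the length of the paths, or the channel matrices themselves as in [1], are not subject to this limit.

### E. Back to the Energy Efficiency Game

**Corollary 1.** *Consider an EE user with $n\ge2$ and noise floor $\nu>0$. Let $\gamma>0$ solve $h(\gamma)=\Psi/\nu$, where $h(s)=(1+s)\ln(1+s)-s$, and let $\kappa=\gamma/\ln(1+\gamma)$. Its constant in Propositions 2 and 5 is*

$$L=\begin{cases}1&\text{if }\bar P\le\nu\gamma,\\[2pt]\tfrac12\Big(\kappa\sqrt n+\sqrt{n\kappa^2-4\kappa+4}\Big)&\text{if }\bar P>\nu\gamma.\end{cases} \tag{10}$$

*Proof.* The BR is never zero, as $\lambda(0,0)=0$. At a slack BR, (3) reads $\sum_ix_ih(s_i)=\Psi$, the sum running over the active modes. Hence $s_i<\gamma$. As $h(s)/s$ is increasing and $P=\sum_ix_is_i$, we get $\Psi<Ph(\gamma)/\gamma$, that is, $P>\nu\gamma$. If $\bar P\le\nu\gamma$, the user therefore always transmits at full power. Then $L\le1$, with equality for traceless perturbations of $x\mathbf I$.

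Suppose that $\bar P>\nu\gamma$. At a slack BR, (5) gives $w_i=s_i/R$. Thus $\omega=\sum_iw_i\in[1,\kappa]$ and $k\|\mathbf w\|^2\le n\omega^2$. For $k\ge2$, the matrix $\mathbf 1\mathbf w^T-\mathbf I$ is orthogonally similar to

$$\begin{bmatrix}\omega-1&\xi\\0&-1\end{bmatrix}\oplus(-\mathbf I_{k-2}),\qquad\omega^2+\xi^2=k\|\mathbf w\|^2.$$

Its norm is

$$\tfrac12\Big(\sqrt{\omega^2+\xi^2}+\sqrt{(\omega-2)^2+\xi^2}\Big)\le f(\omega)\triangleq\tfrac12\Big(\omega\sqrt n+\sqrt{n\omega^2-4\omega+4}\Big).$$

The function $f$ is increasing on $[1,\infty)$. Moreover $f(\omega)\ge\max(1,\omega-1)$, which covers the case $k=1$, the other entries in (4), and the full-power points. Hence $L\le f(\kappa)$.

Conversely, fix $s_1<\gamma$ and let $s_2=\dots=s_n\downarrow0$. Put $x_i=\mu/(1+s_i)$, with $\mu$ determined by $\sum_ix_ih(s_i)=\Psi$. Then $x_1\to\Psi/h(s_1)>\nu$ and $P\to\Psi s_1/h(s_1)$, which is below $\bar P$ when $s_1$ is close to $\gamma$. These points are thus admissible and slack, with $k=n$. Letting $s_1\uparrow\gamma$ gives $\mathbf w\to(\kappa,0,\dots,0)$, and the norm tends to $f(\kappa)$. ∎

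The condition $\rho(\mathbf{LS})<1$ can therefore be checked by solving one scalar equation per user. Since $\nu\gamma\to0$ as $\nu\to0$, no EE user with $n\ge2$ is cost-based.

In the second case of (10), $L$ exceeds $\sqrt n$ even at low SNR. For example, $n=4$, $\bar P=4$ and $\Psi=\nu=1$ give $\gamma=\kappa=e-1$ and $L\approx3.213$. Every directed ring made of this user and of rate maximizers has a unique NE if the product of its gains is below $1/L\approx0.311$. This threshold cannot be increased.

## V. Conclusion

For square nonsingular direct channels and at least three antennas per user, the condition $\rho(\mathbf S)<1$ singles out one family among the objectives of Section II: those behaving as a rate minus a convex power cost. The need for an additional condition in [1] is therefore a property of the game, and is shared by every objective outside this family. On networks subdivided by rate maximizers, the Frobenius Lipschitz constant of the BR measures exactly what must be added.

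The equilibria constructed here may be close to each other, and we make no claim about typical fading channels. The characterization remains open for tall direct channels and for networks in which all users have two antennas.

## Appendix A: Properties of the Best Response

*Proof of Lemma 1.* As $U_R>0$, the unique best covariance of trace $P$ is the waterfilling one. Let $m(P)$ be its level and $C(P)$ its rate, with $m(0)=\sigma_{\min}(\mathbf X)$. The derivative of $U(C(P),P)$ has the sign of

$$\phi(P,\mathbf X)=1/m(P)-\lambda(C(P),P).$$

The one-sided derivatives of $\phi$ in $P$ equal $-1/(km^2)-\lambda_R/m-\lambda_P$ for some $1\le k\le n$. At a zero of $\phi$, this is $-1/(km^2)-\alpha<0$. Hence $\phi$ has at most one zero, where it passes from positive to negative. This proves uniqueness and the optimality conditions. Uniqueness in turn gives unitary equivariance and continuity.

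The functions $m$, $C$ and $\phi$ are locally Lipschitz in $(P,\mathbf X)$. If $\phi\ne0$ at the optimum, the optimal power is locally constant. Otherwise, the slope of $\phi$ in $P$ is at most some $-\epsilon<0$ nearby. Two nearby optima satisfy $(\phi(P,\mathbf X)-\phi(P',\mathbf X'))(P-P')\ge0$, so

$$\epsilon|P-P'|\le|\phi(P',\mathbf X)-\phi(P',\mathbf X')|.$$

The optimal power is therefore locally Lipschitz, and so are $\mu$ and $\mathbf B$. ∎

*Proof of Lemma 2.* Without a tie, the matrix $(\mu\mathbf I-\mathbf X)^+$, its power and its rate are smooth in $(\mu,\mathbf X)$. The differential of a spectral function is the entrywise product with its divided differences (the Daleckii–Krein formula [12, Ch. V]). For $d\mathbf X=\mathbf Y$, with sums over the active modes,

$$d\mathbf Q=d\mu\,\boldsymbol\Pi-\boldsymbol\Theta\circ\mathbf Y,\qquad dP=k\,d\mu-\sum_iY_{ii},\qquad dR=\frac{k\,d\mu}{\mu}-\sum_i\frac{Y_{ii}}{x_i}.$$

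At a slack BR, differentiate $1/\mu=\lambda(R,P)$ and use $1/x_i=\lambda(1+s_i)$. This gives

$$(\lambda^2+k\alpha)\,d\mu=\sum_i(\alpha+\lambda\lambda_Rs_i)Y_{ii},$$

and the implicit function theorem yields (4) and (5).

At a point of differentiability with $P=\bar P$, the power is maximal, so $dP=0$ and $w_i=1/k$. At one with $\mathbf B(\mathbf X)=\mathbf 0$, the differential vanishes because $\mathbf B\succeq\mathbf 0$.

Finally, $\mathbf B$ is differentiable almost everywhere by Rademacher's theorem. By (O), once the other eigenvalues are fixed, at most one value of $x_j$ satisfies $x_j=\mu$. Ties thus form a null set. These arguments apply equally to the restriction to diagonal matrices. ∎

## Appendix B: Construction of Two Equilibria

We first show that $\mathbf Y\lhd\mathbf Z$ implies $\mathbf Y\lhd\mathbf Z'$ for all Hermitian $\mathbf Z'$ close to $\mathbf Z$. This is clear if $\mathbf Y=\mathbf 0$. Otherwise, compressing to the range of $\mathbf Y$, we may assume that $\mathbf Y=\mathbf{KZK}^H$ is invertible.

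Let $\mathbf Y'=\mathbf{KZ}'\mathbf K^H$ and $\mathbf W=\mathbf Y(\mathbf Y')^{-1}$. Then $\mathbf W$ is close to $\mathbf I$, and $\mathbf Y'\mathbf W^H=\mathbf{WY}'$. Define $\mathbf M=\mathbf W^{1/2}$ by the binomial series, whose coefficients are real. We obtain $\mathbf{MY}'\mathbf M^H=\mathbf M^2\mathbf Y'=\mathbf Y$. Hence $\mathbf Y=(\mathbf{MK})\mathbf Z'(\mathbf{MK})^H$, and $\|\mathbf{MK}\|<1$ when $\mathbf Z'$ is close enough to $\mathbf Z$.

*Proof of Lemma 3.* Let $\mathbf Q_r=\mathbf B_r(\mathbf X_r)$ and $\mathbf Q_r'=\mathbf B_r(\mathbf X_r+\epsilon\mathbf Y_r)$. As $\epsilon\to0$, the matrix $\epsilon^{-1}\mathbf V_r^H(\mathbf Q'_r-\mathbf Q_r)\mathbf V_r$ tends to $\mathbf Z_r$. For small $\epsilon>0$, (7) and the above openness give matrices $\mathbf G_{qr}=\sqrt{t_{qr}}\,\mathbf K_{qr}\mathbf V_r^H$, with $\|\mathbf K_{qr}\|<1$, such that

$$\mathbf G_{qr}(\mathbf Q_r'-\mathbf Q_r)\mathbf G_{qr}^H=\epsilon\mathbf Y_{qr}.$$

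Set $\mathbf N_q=\mathbf X_q-\sum_{r\ne q}\mathbf G_{qr}\mathbf Q_r\mathbf G_{qr}^H$. By (8), $\mathbf N_q\succ\nu_q\mathbf I$. In this network, the profile $(\mathbf Q_r)$ produces the matrices $\mathbf X_q$, and the profile $(\mathbf Q_r')$ produces $\mathbf X_q+\epsilon\mathbf Y_q$. Both profiles are thus NE. They differ because some $\mathbf Y_q$ is nonzero. ∎

## Appendix C: Reshaping a Perturbation

The proof moves a matrix through many nearby orthogonal projections, each of which loses only a second-order amount of norm. This idea is borrowed from the dragging of a quantum state by frequent measurements [13].

*Proof of Lemma 4.* Call *allowed* any composition of maps $\mathcal D_{\mathbf u}$ and congruences $\mathbf A\mapsto\mathbf{KAK}^H$ with $\|\mathbf K\|\le1$. Unitary conjugation, padding with zeros and compression are allowed. So is negation, by choosing $\mathbf u$ in a padded coordinate. Hence so is $-\mathcal D_{\mathbf u}$, which erases one diagonal entry in a basis containing $\mathbf u$.

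*Step 1: two eigenvalues.* Let $a,b,a',b'\ge0$ with $a'^2+b'^2<a^2+b^2$. We turn a diagonal block $\operatorname{diag}(a,-b)$ into $\operatorname{diag}(a',-b')$, leaving the other blocks unchanged. For an integer $N$ and $0\le j\le N$, set

$$\epsilon=\frac{(a-b)-(a'-b')}N,\qquad\tau_j=a-b-j\epsilon,\qquad F_j=a^2+b^2-j\epsilon^2.$$

For large $N$, we have $F_N\ge a'^2+b'^2\ge\tau_N^2$. The sequence $F_j-\tau_j^2$ is concave and nonnegative at both ends, hence nonnegative throughout. We may thus define

$$\mathbf C_j=\begin{bmatrix}\tau_j&e_j\\e_j&0\end{bmatrix},\qquad e_j=\sqrt{(F_j-\tau_j^2)/2},$$

which has trace $\tau_j$ and squared Frobenius norm $F_j$. These two numbers determine the spectrum of a $2\times2$ Hermitian matrix. Therefore $\mathbf C_0$ is unitarily similar to $\operatorname{diag}(a,-b)$, and $\mathbf C_j$ is unitarily similar to $\mathbf C_{j+1}+\operatorname{diag}(0,\epsilon)$. Erasing the entry $\epsilon$ gives $\mathbf C_{j+1}$.

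The final matrix $\mathbf C_N$ has the trace of the target and at least its norm. Its eigenvalues are thus $a'+\zeta$ and $-b'-\zeta$ with $\zeta\ge0$, and one more congruence reaches the target.

*Step 2: general matrices.* Choose $\beta>1$ with $\beta\|\mathbf Y\|_F<\|\mathbf Z\|_F$. Diagonalize $\mathbf Z$ and pad it with zeros. With an arbitrarily small loss of norm, Step 1 can

- change the sign of an entry, by pairing it with a zero;
- merge a positive and a negative entry into one positive entry;
- split a negative entry of prescribed modulus off a larger positive one.

The first two operations gather $\mathbf Z$ into a single positive entry larger than $\beta\|\mathbf Y\|_F$. For each nonzero eigenvalue of $\beta\mathbf Y$, split off an entry of slightly larger modulus, and change its sign if needed. A last congruence gives $\beta\mathbf Y$.

*Step 3: strictness.* Write the resulting map as $m$ maps $\mathcal D_{\mathbf u_j}$ alternating with $m+1$ congruences. We can ensure $m\ge1$ by negating twice. Multiply each of the $m+1$ matrices $\mathbf K$ by $\beta^{-1/(2m+2)}$. All of them then have norm below one, and by linearity the output becomes $\mathbf Y$. The inputs of the maps $\mathcal D_{\mathbf u_j}$ satisfy (9). ∎
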